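\documentclass{siamart}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newsiamthm{thm}{Theorem}
\newsiamthm{cor}{Corollary}
\newsiamthm{prop}{Proposition}
\newsiamthm{lem}{Lemma}
\newsiamthm{remark}{Remark}

\newcommand{\nor}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\headers{Matrix-free complexity of advection-diffusion inversion}{}
\title{Matrix-free complexity of advection-diffusion inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case number of forward and adjoint PDE solves that a randomized matrix-free method needs to solve the Hessian system of an advection-diffusion inverse problem. The unknown is a piecewise constant initial concentration on $N$ cells in dimension $d\ge2$, and the data are weighted point values. The flow is incompressible, smooth in space, and accessible only through the solves. Solves and arithmetic are exact. If $\kappa$ bounds the ratio of the norm of the data misfit Hessian to the smallest eigenvalue of the regularization operator, the answer is $\min\{N,\kappa^{1/3}\}$. The corresponding exponent for conjugate gradients is $1/2$. The upper bound holds at every P\'eclet number and uses only the maximum principle. It rests on a general result: every entrywise nonnegative matrix can be approximated to relative spectral error $\eta$ from $O(\eta^{-2}\log^{10}N)$ products with it and its transpose. If the time integral of the Lipschitz constant of the flow is at most $L$, then $e^{3dL}$ times a polylogarithmic number of solves suffice to approximate the whole Hessian, again at every P\'eclet number and with no knowledge of the streamlines. Exponential dependence on $L$ is unavoidable. The lower bounds use time-dependent flows and P\'eclet numbers polynomial in $N$.
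\end{abstract}

\section{Introduction}
\label{sec:intro}

We bound, from above and from below, the number of partial differential equation (PDE) solves needed to infer the initial state of a transported contaminant. The concentration $u$ obeys
\begin{equation}
\label{eq:pde}
\partial_t u+b\cdot\nabla u=\nu\Delta u \quad\text{in }\R^d\times(0,1],\qquad u(\cdot,0)=m,
\end{equation}
where $b$ is an incompressible flow and $\mathrm{Pe}=1/\nu$ is the P\'eclet number. Let $F$ map $m$ to the observations. Regularized least squares estimation of $m$ leads to linear systems
\begin{equation}
\label{eq:system}
Hm=g,\qquad H\coloneqq A+R,\qquad A\coloneqq F^TF,
\end{equation}
in which $A$ is the data misfit Hessian and $R$ is a known regularization operator. A \emph{matrix-free} method learns about $F$ only by applying $F$ or $F^T$ to vectors. Each application is one forward or adjoint \emph{solve}.

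Alger, Rao, Myers, Bui-Thanh, and Ghattas \cite{Source} sought approximations of $A$ that are \emph{data-scalable}, meaning that their cost does not grow as the data become more informative. For \eqref{eq:pde} they took $\mathrm{Pe}$ as the measure of informativeness. They observed data scalability of their product-convolution scheme for a uniform flow, and predicted it for other flows provided that the grid follows the streamlines. We address the question behind this prediction: for which flows can \emph{any} matrix-free method be data-scalable, and what is the cost for the remaining flows? The answer involves two quantities:
\begin{itemize}
\item an upper bound $\kappa$ on $\nor{A}/\lambda_{\min}(R)$, which measures the strength of the data relative to the regularization;
\item an upper bound $L$ on the \emph{strain} of the flow, $\int_0^1\sup_x\nor{\nabla b(x,t)}\,dt$.
\end{itemize}

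Section \ref{sec:scheme} describes a new operator approximation scheme, and Section \ref{sec:using} turns it into a preconditioner. Section \ref{sec:theory} proves the upper bounds, Section \ref{sec:examples} proves the lower bounds, and Section \ref{sec:conclusions} concludes. We first summarize the results, relate them to earlier work, and fix the setting.

\subsection{Overview of results}
\label{sec:overview}

The unknown is piecewise constant on a regular mesh with $N$ cells, the sensors record weighted point values of $u$, and \eqref{eq:pde} is solved exactly; Section \ref{sec:setting} gives the details. In this setting we prove the following.
\begin{itemize}
\item \textbf{All flows.} System \eqref{eq:system} can be solved to relative accuracy $\varepsilon$ with
\[
O\big(\kappa^{1/3}(\log^{10}N+\log(1/\varepsilon))\big)
\]
solves (Theorem \ref{thm:cuberoot}).
\item \textbf{Flows of bounded strain.} A $(1\pm\varepsilon)$ spectral approximation of $H$ can be built with
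\[
O\big(e^{3dL}\log^{2d+3}(N\mu\kappa/\varepsilon)\big)
\]
solves, where $\mu$ bounds the total weight of the sensors (Theorem \ref{thm:strain}). No further solves are then needed for any right-hand side.
\item \textbf{Lower bound.} In the worst case, every matrix-free method needs at least a constant times $\min\{N,(\kappa/\log\kappa)^{1/3}\}$ solves, even for $\varepsilon=1/2$ and flows of strain $O(\log N)$ (Theorem \ref{thm:lower}).
\end{itemize}
Neither upper bound involves the P\'eclet number, the speed of the flow, or the number and positions of the sensors. For $N\le\kappa$ and $\mu=O(N)$, the three results show that the worst-case cost is
\[
\min\big\{e^{\Theta(L)},\,\kappa^{1/3}\big\}
\]
up to powers of $\log\kappa$ (Corollary \ref{cor:main}). The obstacle to data scalability is therefore the stretching produced by the flow. Weak diffusion alone is no obstacle.

The first bound uses only that $F$ has nonnegative entries. It follows from Theorem \ref{thm:nonneg}, which approximates any nonnegative matrix in the spectral norm from few products, with no assumption of low rank, locality, smoothness, or translation-invariance. It therefore also covers deblurring with arbitrary nonnegative spatially varying impulse responses, and every positivity-preserving discretization of \eqref{eq:pde}.

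We count solves and work in exact arithmetic. The other work done by our algorithms is polynomial in the dimensions of $F$ and the number of solves. We have not optimized the logarithmic factors, and we make no claim of practical speedup. The lower bound does not apply to methods that inspect $b$ directly. We do not analyze the particular scheme of \cite{Source}.

\subsection{Existing work}
\label{sec:existing}

To our knowledge, the matrix-free guarantees previously available for \eqref{eq:system} with general flows are those of Krylov and low-rank methods. Methods for high-rank Hessians have been supported in this setting by numerical evidence.

\subsubsection{Krylov methods and low-rank approximation}

Conjugate gradients, preconditioned by $R$, needs $O(\kappa^{1/2}\log(1/\varepsilon))$ solves. For general linear systems, no matrix-free method improves on the worst-case rate of conjugate gradients applied to the normal equations \cite{DEM}. Low-rank methods \cite{Flath,HMT} need about as many solves as there are data-informed modes, and this number grows with $\mathrm{Pe}$. The data-scalable preconditioner of \cite{AlgerKKT} acts on the full optimality system and lies outside our model. Our lower bound adapts the random matrix argument of Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW} to products with both $F$ and $F^T$, and realizes the hard matrices exactly by flows.

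\subsubsection{Impulse response methods}

The scheme of \cite{Source} interpolates impulse responses on a grid that is refined using a randomized error estimator. Its error is bounded by the local failure of translation-invariance. Alger, Hartland, Petra, and Ghattas \cite{AlgerPSF} exploit nonnegativity of the Hessian kernel to locate the supports of impulse responses and compute many of them at once. Their method requires those supports to be small. We take the use of nonnegativity from \cite{AlgerPSF}, and the use of a column-wise randomized estimator from \cite{Source}. For approximation from general matrix families in the Frobenius norm, see \cite{Amsel}.

\subsubsection{Hierarchical matrices}

Inverses of elliptic operators have off-diagonal blocks of polylogarithmic numerical rank \cite{BH}, and there are related results for parabolic Green's functions \cite{BKST}. Hierarchical matrix ($H$-matrix) compression of Hessians is studied numerically in \cite{Ambartsumyan}. We prove a rank bound for $A$ that is uniform in $\mathrm{Pe}$. As in \cite{BH}, exponential accuracy comes from composing many approximations of constant accuracy. We then recover $A$ by the peeling algorithm of \cite{LLY}; error propagation in peeling is also studied in \cite{BHT}.

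\subsubsection{Online learning and column selection}

Our scheme combines several known tools. Rows are learned by the exponentiated gradient rule \cite{KW}. A matrix that is small on all vectors with bounded entries has small spectral norm on half of its columns; this is a consequence of Pietsch factorization \cite{Tropp}, and repeated use of this principle appears in \cite{LLV}. Our way of finding those columns resembles the spectral filters of robust statistics \cite{DHL}. The idea of building an explicit model of a matrix to save products in an iterative method is used for zero-sum games in \cite{KOS}. Entrywise sampling \cite{AM} also gives spectral approximations, but it requires access to individual entries.

\subsection{Setting and notation}
\label{sec:setting}

We write $\nor{\cdot}$ for the Euclidean and spectral norms, $\nor{\cdot}_F$ for the Frobenius norm, and $\nor{x}_H^2=x^THx$. Singular values $\sigma_j$ are in decreasing order, $\preceq$ is the semidefinite order, $\one$ is the vector of ones, and $e_j$ is a coordinate vector. Entries and blocks are written $B[i,j]$ and $B[I,J]$, with a dot for a full index range. The dimension $d\ge2$ is fixed. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend at most on $d$.

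A \emph{flow} is a divergence-free field $b$ on $\R^d\times[0,1]$ that is piecewise continuous in $t$ and smooth in $x$, with bounded spatial derivatives of each positive order. The region of interest $\Omega=(0,1)^d$ is divided into $N$ equal cubic cells, where $N>1$ is a power of $2^d$. We identify $m\in\R^N$ with the function that equals $m[j]$ on cell $j$ and vanishes outside $\Omega$. There are $M$ sensors, with arbitrary positions $x_i\in\R^d$, times $t_i\in(0,1]$, and weights $w_i>0$, and
\[
(Fm)[i]\coloneqq w_i\,u(x_i,t_i).
\]
This includes any positive quadrature of the space-time misfit used in \cite{Source}. The matrix $R$ is symmetric. After rescaling \eqref{eq:system} we assume
\begin{equation}
\label{eq:normalization}
\nor{F}\le1,\qquad R\succeq\kappa^{-1}I,\qquad \sum_{i=1}^M w_i^2\le\mu,\qquad \kappa,\mu\ge1.
\end{equation}

An algorithm is given $N$, $R$, $g$, $\nu$, the sensors, and the bounds $\kappa$, $\mu$, $L$. It is not given $b$. It may be randomized, and it may choose its solves adaptively. It \emph{solves \eqref{eq:system} to accuracy $\varepsilon$} if its output satisfies
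\[
\nor{m-H^{-1}g}_H\le\varepsilon\nor{H^{-1}g}_H.
\]

The \emph{backward particle} released at $(x,t)$ is the process
\[
X_s=x-\int_s^t b(X_{s'},s')\,ds'+\sqrt{2\nu}\,W_{t-s},\qquad 0\le s\le t,
\]
where $W$ is a standard Brownian motion. The bounded solution of \eqref{eq:pde} satisfies $u(x,t)=\mathbb{E}\,u(X_s,s)$. Hence
\begin{equation}
\label{eq:rows}
F[i,j]=w_i\,\pi_i[j]\ge0,
\end{equation}
where $\pi_i[j]$ is the probability that the particle released at $(x_i,t_i)$ is in cell $j$ at time $0$. If each of these particles ends in $\Omega$ with probability at least $c$, then $\nor{F\one}^2\le N$ shows that we may take $\mu=O(N)$.

\section{The adaptive approximation of a nonnegative operator}
\label{sec:scheme}

In this section $F$ is any nonnegative $M\times N$ matrix with $\nor{F}\le1$ and $N\ge2$. Given $0<\eta\le1$, we seek $\widetilde F$ with $\|F-\widetilde F\|\le\eta$. We assume $\eta\ge N^{-1/2}$, since otherwise all columns of $F$ can be computed with fewer than $\eta^{-2}$ products.

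\subsection{Overview of the approximation}

The scheme works in \emph{passes}. A pass starts with the set $\mathcal{I}$ of columns that have not yet been approximated. Put $n=|\mathcal{I}|$ and $B=F[\,\cdot\,,\mathcal{I}]$. The pass maintains an explicit model $G$ of $B$. A product with the residual $E\coloneqq B-G$, or with its transpose, costs one product with $F$ or $F^T$.

If we can find a vector $v$ with entries in $[-1,1]$ for which $Ev$ is large, we use it to correct all rows of $G$ at once. Nonnegativity limits the number of such corrections. If we cannot find one, the large singular vectors of $E$ are concentrated on few columns, which we defer to the next pass. The pass ends when the residual is small on the set $J\subset\mathcal{I}$ of columns that remain. We use the parameters
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\tau=\frac{\eta}{\sqrt{1+\log_2N}},\qquad k=\lceil\log_2N\rceil,\qquad q=\lceil C\log N\rceil,\\
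D=2\left\lceil1+\log_{6/5}\big(3N(2\sqrt N/\tau)^{4k}\big)\right\rceil=O(\log^2N).
\end{gathered}
\end{equation}

\subsection{Multiplicative corrections}

At the start of a pass we compute the row sums $s=B\one$ and set $G=s\one^T/n$. Rows with $s[i]=0$ are then exact and are never changed. Given $v\in[-1,1]^n$ and $Ev$, a \emph{correction} replaces the other rows by
\begin{equation}
\label{eq:update}
G[i,j]\leftarrow s[i]\,\frac{G[i,j]\exp(\lambda_iv[j])}{\sum_{j'}G[i,j']\exp(\lambda_iv[j'])},\qquad \lambda_i\coloneqq\frac{(Ev)[i]}{s[i]}.
\end{equation}
The model stays nonnegative with row sums $s$. Therefore, at all times,
\begin{equation}
\label{eq:crude}
\nor{G}\le\nor{G}_F\le\nor{s}\le\sqrt n,\qquad \nor{E}\le2\sqrt N.
\end{equation}

\subsection{Randomized a-posteriori error estimator}

The estimator of \cite{Source} measures the norms of columns of the residual. To detect spectral error, we apply it to a high power of the residual. Let $E_J=E[\,\cdot\,,J]$ and $\Gamma=E_J^TE_J$. Draw a $|J|\times q$ matrix $Z$ of independent random signs, and compute
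\begin{equation}
\label{eq:estimator}
Y=\Gamma^kZ,\qquad a_j=\frac1q\nor{Y[j,\,\cdot\,]}^2,\qquad a=\sum_{j\in J}a_j.
\end{equation}
This takes $2kq$ products. We call the estimate \emph{accurate} if
\begin{equation}
\label{eq:accurate}
\tfrac12\Gamma^{2k}[j,j]\le a_j\le\tfrac32\Gamma^{2k}[j,j]\qquad\text{for all }j\in J.
\end{equation}
By the Johnson--Lindenstrauss bound for random signs \cite{Achlioptas}, \eqref{eq:accurate} fails with probability at most $2Ne^{-q/24}$. A column $j\in J$ is \emph{heavy} if $a_j>Da/n$. Fewer than $n/D$ columns are heavy.

\subsection{Adaptive algorithm}

Algorithm \ref{alg:main} gives the whole construction. We call one execution of its inner loop a \emph{step}. Each step is an acceptance, a deferral, or a correction, and costs at most $(2k+1)q$ products.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
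\caption{Construction of $\widetilde F$}
\label{alg:main}
\begin{algorithmic}[1]
\Require $v\mapsto Fv$, $v\mapsto F^Tv$, $\eta$
\Ensure $\widetilde F$
\State $\mathcal{I}\gets\{1,\dots,N\}$
\While{$\mathcal{I}\neq\emptyset$}
  \State $n\gets|\mathcal{I}|$, \ $s\gets F[\,\cdot\,,\mathcal{I}]\one$, \ $G\gets s\one^T/n$, \ $J\gets\mathcal{I}$
  \Loop
    \State Compute \eqref{eq:estimator} with a new random matrix $Z$
    \If{$a\le\tau^{4k}/2$}\Comment{Acceptance}
      \State $\widetilde F[\,\cdot\,,J]\gets G[\,\cdot\,,J]$, \ $\mathcal{I}\gets\mathcal{I}\setminus J$, \ exit the inner loop
    \ElsIf{$\sum_{j\text{ heavy}}a_j\ge a/2$}\Comment{Deferral}
      \State Remove the heavy columns from $J$
    \Else\Comment{Correction}
      \State Form $Y'$ from $Y$ by setting the rows with heavy indices to zero
      \State Choose a column $y$ of $Y'$ that maximizes $\nor{E_Jy}$
      \State Extend $y/\nor{y}_\infty$ by zero to a vector $v$ on $\mathcal{I}$
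      \State Update $G$ by \eqref{eq:update}, and reset $J\gets\mathcal{I}$
    \EndIf
  \EndLoop
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Using the approximation}
\label{sec:using}

\subsection{Computing matrix entries}

Up to a normalizing factor in each row, $G[i,j]$ is the exponential of the sum of $\lambda_iv[j]$ over the corrections of the pass. Thus $\widetilde F$ can be stored as two vectors per correction and one per pass, together with the accepted column sets. Its entries are available without further solves.

\subsection{Preconditioning the Hessian}

Suppose that $\|F-\widetilde F\|\le\eta$, and define
\[
P\coloneqq\widetilde F^T\widetilde F+\eta^2I+R.
\]
We have $\nor{Fx}^2\le2\|\widetilde Fx\|^2+2\eta^2\nor{x}^2$, and the same holds with $F$ and $\widetilde F$ exchanged. Since $I\preceq\kappa R$,
\begin{equation}
\label{eq:preconditioner}
\tfrac12H\preceq P\preceq 2A+3\eta^2I+R\preceq(2+3\eta^2\kappa)H.
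\end{equation}
Applying $P^{-1}$ requires no solves. Conjugate gradients preconditioned by $P$ therefore reaches accuracy $\varepsilon\le1/2$ after $O((1+\eta\sqrt\kappa)\log(1/\varepsilon))$ solves. The exponent $1/3$ comes from balancing $\eta\sqrt\kappa$ against the construction cost, which is about $\eta^{-2}$.

\section{Theory}
\label{sec:theory}

Section \ref{sec:allflows} analyzes Algorithm \ref{alg:main}. Lemmas \ref{lem:budget} and \ref{lem:progress} limit the number of corrections, and Lemma \ref{lem:deferral} limits the number of deferrals. Together they give Theorems \ref{thm:nonneg} and \ref{thm:cuberoot}. Section \ref{sec:strain} treats flows of bounded strain. Estimates for the backward particle (Lemma \ref{lem:particle}) lead to a rank bound for blocks of $A$ (Proposition \ref{prop:rank}), and peeling (Lemma \ref{lem:peeling}) then gives Theorem \ref{thm:strain}.

\subsection{Arbitrary flows}
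\label{sec:allflows}

\begin{lem}
\label{lem:budget}
The sum of $\nor{Ev}^2$ over the corrections of one pass is at most $2n\log n$. Here $E$ is the residual just before the correction by $v$.
\end{lem}

\begin{proof}
For a row with $s[i]>0$, consider the probability vectors $\beta=B[i,\,\cdot\,]/s[i]$ and $p=G[i,\,\cdot\,]/s[i]$, and let $\KL_i=\sum_j\beta[j]\log(\beta[j]/p[j])\ge0$. We have $\lambda_i=\langle\beta-p,v\rangle$. The update \eqref{eq:update} decreases $\KL_i$ by
\[
\lambda_i\langle\beta,v\rangle-\log\sum_jp[j]e^{\lambda_iv[j]}\ \ge\ \lambda_i\langle\beta,v\rangle-\lambda_i\langle p,v\rangle-\frac{\lambda_i^2}{2}\ =\ \frac{\lambda_i^2}{2},
\]
where the inequality is Hoeffding's lemma for a random variable in $[-1,1]$. Thus $\sum_is[i]^2\KL_i$ decreases by at least $\nor{Ev}^2/2$. Initially $p$ is uniform, so this sum is at most $\nor{s}^2\log n\le n\log n$.
\end{proof}

\begin{lem}
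\label{lem:progress}
Every correction satisfies $\nor{Ev}^2\ge\tau^2n/(8qD)$.
\end{lem}

\begin{proof}
At a correction, $a>\tau^{4k}/2$ and $\nor{Y'}_F^2>qa/2$. We also have $\tr(Z^T\Gamma^{2k}Z)=qa$ and $\nor{Z}_F^2\le qn$. H\"older's inequality in an eigenbasis of $\Gamma$ gives
\[
\nor{E_J\Gamma^{k-1}Z}_F^2=\tr(Z^T\Gamma^{2k-1}Z)\le qa\Big(\frac na\Big)^{1/(2k)}\le\frac{qa\,(2n)^{1/(2k)}}{\tau^2}\le\frac{2qa}{\tau^2}.
\]
On the other hand,
\[
\frac{qa}{2}<\nor{Y'}_F^2=\langle Y',Y\rangle=\langle E_JY',\,E_J\Gamma^{k-1}Z\rangle.
\]
By the Cauchy--Schwarz inequality, $\nor{E_JY'}_F^2\ge qa\tau^2/8$. The chosen column therefore satisfies $\nor{E_Jy}^2\ge a\tau^2/8$. If $y[j]\ne0$, then $j$ is not heavy, so $y[j]^2\le qa_j\le qDa/n$. Dividing by $\nor{y}_\infty^2$ gives the result.
\end{proof}

\begin{lem}
\label{lem:deferral}
As long as all estimates are accurate, at most $D/2$ deferrals occur in a row, and every acceptance satisfies $|J|\ge n/2$ and $\nor{E_J}\le\tau$.
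\end{lem}

\begin{proof}
Let $T=\tr\Gamma^{2k}$. By \eqref{eq:accurate}, $2a/3\le T\le2a$. At an acceptance, $\nor{E_J}^{4k}\le T\le\tau^{4k}$.

At a deferral, $T>\tau^{4k}/3$, and the heavy indices contribute at least $a/3\ge T/6$ to the trace of $\Gamma^{2k}$. Let $J'$ be the set of remaining indices. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of $\Gamma[J',J']$, extended by zero to $J$. By Jensen's inequality,
\[
\tr\big(\Gamma[J',J']^{2k}\big)=\sum_l(f_l^T\Gamma f_l)^{2k}\le\sum_lf_l^T\Gamma^{2k}f_l=\sum_{j\in J'}\Gamma^{2k}[j,j]\le\tfrac56T.
\]
By \eqref{eq:crude}, $T\le N(2\sqrt N)^{4k}$ at all times. If $r$ deferrals occur in a row, the last of them thus satisfies
\[
\tau^{4k}/3<(5/6)^{r-1}N(2\sqrt N)^{4k},
\]
and so $r\le D/2$ by \eqref{eq:parameters}. Each run of deferrals starts from $J=\mathcal{I}$, and each deferral removes fewer than $n/D$ columns. Hence $|J|\ge n/2$ throughout.
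\end{proof}

\begin{thm}
\label{thm:nonneg}
Let $F\in\R^{M\times N}$ have nonnegative entries, with $\nor{F}\le1$ and $N\ge2$, and let $0<\eta\le1$. With $O(\eta^{-2}\log^{10}N)$ products with $F$ and $F^T$, one can compute a matrix $\widetilde F$ that satisfies $\|F-\widetilde F\|\le\eta$ with probability at least $9/10$.
\end{thm}

\begin{proof}
We may assume $\eta\ge N^{-1/2}$. Run Algorithm \ref{alg:main}. By Lemmas \ref{lem:budget} and \ref{lem:progress}, a pass has at most $16qD\tau^{-2}\log N$ corrections. While the estimates are accurate, Lemma \ref{lem:deferral} shows that each pass at least halves $|\mathcal{I}|$, and that the total number of steps is at most
\[
K\coloneqq(1+\log_2N)\,(1+16qD\tau^{-2}\log N)\,(1+D/2)=O(q\,\eta^{-2}\log^7N).
\]
We stop the algorithm if it exceeds $K$ steps. The number of products is then $O(Kkq)=O(\eta^{-2}\log^{10}N)$.

Each step uses new random signs. The probability that some estimate is inaccurate is therefore at most $2NKe^{-q/24}$. Since $\eta^{-2}\le N$, this is at most $1/10$ when the constant in $q$ is large enough. If all estimates are accurate, the columns of $F-\widetilde F$ fall into at most $1+\log_2N$ blocks, each of norm at most $\tau$. Hence $\|F-\widetilde F\|^2\le(1+\log_2N)\tau^2=\eta^2$.
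\end{proof}

\begin{thm}
\label{thm:cuberoot}
Let $F$ be as in Theorem \ref{thm:nonneg}, let $R\succeq\kappa^{-1}I$ with $\kappa\ge1$, and let $0<\varepsilon\le1/2$. With probability at least $9/10$, system \eqref{eq:system} can be solved to accuracy $\varepsilon$ using
\[
O\big(\kappa^{1/3}(\log^{10}N+\log(1/\varepsilon))\big)
\]
products with $F$ and $F^T$. In particular, this holds in the setting of Section \ref{sec:setting} for every flow, every P\'eclet number, and every set of sensors.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:nonneg} with $\eta=\kappa^{-1/6}$. By \eqref{eq:preconditioner}, the preconditioned system has condition number at most $4+6\kappa^{2/3}$. Conjugate gradients then takes $O(\kappa^{1/3}\log(1/\varepsilon))$ iterations, with two products each. The last assertion follows from \eqref{eq:rows}.
\end{proof}

\begin{remark}
Suppose that only products with $A$ are available. Since $A$ is nonnegative, we may apply Theorem \ref{thm:nonneg} to $A$ and symmetrize the result to obtain $\widetilde A$. Then $H\preceq\widetilde A+\eta I+R\preceq(1+2\eta\kappa)H$. Taking $\eta=\kappa^{-1/5}$ gives the bound of Theorem \ref{thm:cuberoot} with $\kappa^{2/5}$ in place of $\kappa^{1/3}$.
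\end{remark}

\subsection{Flows of bounded strain}
\label{sec:strain}

Two regions are coupled in $A$ only through sensors that see both of them. If the strain is bounded, such a sensor must take its reading late enough for diffusion to bridge the gap. By that time diffusion has also erased all but a few modes from each region. The following standard estimates make this precise.

\begin{lem}
\label{lem:particle}
Let $X$ be the backward particle released at $(x,t)$, and let $\omega=\sqrt{2\nu}\max_{0\le s\le t}\nor{W_s}$.
\begin{enumerate}
\item For $\alpha>0$ we have $\mathbb{P}(\omega>\alpha)\le2d\exp(-\alpha^2/(4d\nu t))$.
\item If $z$ is an integral curve of $b$, and $s,s'\in[0,t]$, then
\[
\nor{X_s-z_s}\le e^{L}\big(\nor{X_{s'}-z_{s'}}+2\omega\big).
\]
Here $L$ may be replaced by the strain accumulated between $s$ and $s'$.
\item For $s<t$, the variable $X_s$ has a density $p$ with $\nor{p}_{L^2}^2\le C(\nu(t-s))^{-d/2}$.
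\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from the reflection principle in each coordinate. For part 2, the increment of $X-z$ from $s'$ to $s$ is the integral of $b(X,\cdot)-b(z,\cdot)$ plus a term of norm at most $2\omega$, so Gronwall's inequality applies in either direction of time.

Part 3 is Nash's estimate \cite{Nash}. As a function of $\sigma=t-s$, the density has mass one and solves $\partial_\sigma p=b\cdot\nabla p+\nu\Delta p$. Since $b$ is divergence-free, it drops out of the energy identity, and Nash's inequality gives
\[
\frac{d}{d\sigma}\nor{p}_{L^2}^2=-2\nu\nor{\nabla p}_{L^2}^2\le-c\nu\nor{p}_{L^2}^{2+4/d}.
\]
Integrating this inequality gives the bound.
\end{proof}

The dyadic cubes of level $l$ are the subcubes of $\Omega$ of side $2^{-l}$ obtained by repeated bisection, down to the level of the cells. We identify a cube with the set of its cells. Two cubes of the same level are \emph{near} if their closures meet, and \emph{far} otherwise.

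\begin{prop}
\label{prop:rank}
Assume \eqref{eq:normalization}, let the strain be at most $L$, and let $0<\delta\le1/2$. If $Q$ and $Q'$ are far, then
\[
\sigma_{r+1}\big(A[Q',Q]\big)\le3\mu\delta\qquad\text{whenever}\quad r\ge Ce^{3dL}\log^{d+1}(1/\delta).
\]
\end{prop}

\begin{proof}
Let $\rho$ be the side of the cubes, so that their distance is at least $\rho$. Set
\[
\ell=\log(2d/\delta),\qquad \alpha=\rho e^{-L}/5,\qquad t_*=\alpha^2/(4d\nu\ell).
\]
By Lemma \ref{lem:particle}, a particle released at a time $t\le t_*$ has $\omega\le\alpha$ with probability at least $1-\delta$. We split the sum $A=\sum_iw_i^2\pi_i\pi_i^T$ according to whether $t_i\le t_*$.

\paragraph{Early sensors} Suppose that $t_i\le t_*$, and let $z$ be the integral curve through $(x_i,t_i)$. If $\omega\le\alpha$, then $\nor{X_0-z_0}\le2\rho/5$. A ball of this radius cannot meet both cubes. So one of the vectors $\pi_i[Q]$ and $\pi_i[Q']$ has total mass at most $\delta$, and the other has mass at most $1$. The early sensors therefore contribute a matrix of norm at most $\mu\delta$ to $A[Q',Q]$. If $t_*\ge1$, this completes the proof.

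\paragraph{The solution at time $t_*$} Suppose that $t_*<1$. We show that, for $m$ supported in $Q$, the map $m\mapsto u(\cdot,t_*)$ is within $2\delta$ of an operator of low rank, in the operator norm on bounded functions.

Fix an integer $K\ge1$, and put $s_l=lt_*/(K+1)$. Let $S_l$ be the solution operator of \eqref{eq:pde} from time $s_{l-1}$ to time $s_l$. By part 3 of Lemma \ref{lem:particle}, its kernel satisfies
\begin{equation}
\label{eq:kernel}
\sup_x\int S_l(x,y)^2\,dy\le\Lambda\coloneqq C(\nu t_*/K)^{-d/2}.
\end{equation}
Let $z$ now be the integral curve that starts at the center of $Q$. Let $\mathcal{B}_l$ be the ball with center $z_{s_l}$ and radius $de^L\rho$, and let $T_l$ be $S_l$ followed by multiplication by the indicator function of $\mathcal{B}_l$.

Consider a particle released at time $t_*$. If $X_0\in Q$ and $\omega\le\alpha$, then part 2 of Lemma \ref{lem:particle} gives $X_{s_l}\in\mathcal{B}_l$ for all $l$. By the Markov property, $u(\cdot,t_*)-S_{K+1}T_K\cdots T_1m$ is the expectation of $m(X_0)$ over the event that $X_{s_l}\notin\mathcal{B}_l$ for some $1\le l\le K$. Therefore
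\begin{equation}
\label{eq:tube}
\nor{u(\cdot,t_*)-S_{K+1}T_K\cdots T_1m}_\infty\le\delta\nor{m}_\infty.
\end{equation}

By \eqref{eq:kernel}, the squared Hilbert--Schmidt norm of $T_l$ on $L^2(\R^d)$ is at most
\[
V\coloneqq\operatorname{vol}(\mathcal{B}_l)\,\Lambda\le Ce^{2dL}(\ell K)^{d/2}.
\]
Both $\nu$ and $\rho$ have canceled from this bound. At most $4V$ singular values of $T_l$ exceed $1/2$. So there is an operator $T_l'$ with $\nor{T_l'}\le1/2$ and $\operatorname{rank}(T_l-T_l')\le4V$. By telescoping, $T_K\cdots T_1-T_K'\cdots T_1'$ has rank at most $4VK$. Using \eqref{eq:kernel} for the last factor,
\[
\nor{S_{K+1}T_K'\cdots T_1'm}_\infty\le\Lambda^{1/2}\,2^{-K}\rho^{d/2}\nor{m}_\infty\le V^{1/2}2^{-K}\nor{m}_\infty.
\]
This is at most $\delta\nor{m}_\infty$ if we take $K=\lceil C(\ell+L)\rceil$. Together with \eqref{eq:tube}, it gives the required approximation, with rank at most
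\[
4VK\le Ce^{2dL}\ell^{d/2}(\ell+L)^{1+d/2}\le Ce^{3dL}\ell^{d+1}.
\]

\paragraph{Late sensors} Let $F_*$ consist of the rows of $F$ with $t_i>t_*$. Each entry of $F_*m$ is $w_i$ times an average of $u(\cdot,t_*)$. Since $\nor{m}_\infty\le\nor{m}$, the block $F_*[\,\cdot\,,Q]$ is within $2\delta\sqrt\mu$ of a matrix of rank at most $4VK$. As $\nor{F_*}\le1$, the same holds for $F_*[\,\cdot\,,Q']^TF_*[\,\cdot\,,Q]$. Adding the early sensors gives a total error of at most $2\delta\sqrt\mu+\mu\delta\le3\mu\delta$.
\end{proof}

Errors made by the peeling algorithm grow from level to level. Because the ranks in Proposition \ref{prop:rank} are polylogarithmic in $1/\delta$, a crude bound on this growth is enough.

\begin{lem}
\label{lem:peeling}
Let $A$ be a symmetric $N\times N$ matrix and $r\ge1$ an integer. Suppose that $\sigma_{r+1}(A[Q',Q])\le\delta$ for all far pairs. With $O(r\log N)$ products with $A$, one can compute a symmetric matrix $\widetilde A$ that satisfies $\|A-\widetilde A\|\le e^{C\log^2N}\delta$ with probability at least $9/10$.
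\end{lem}

\begin{proof}
Let $A_l$ agree with $A$ on the far pairs of level $l$ and vanish elsewhere. Then $A_0=0$, and $A_l-A_{l-1}$ consists of the \emph{new} pairs, namely the far pairs of level $l$ whose parents are near. We construct matrices $\widetilde A_l$ with errors $\epsilon_l=\|A_l-\widetilde A_l\|$, starting from $\widetilde A_0=0$.

Index the cubes of level $l$ by integer vectors. The indices of two cubes with near parents differ by at most $3$ in each coordinate. Group the new pairs $(Q',Q)$ by the difference of their indices and by the index of $Q$ modulo $8$. There are $O(1)$ groups. Fix one, choose a vector $v_Q$ supported on each of its cubes $Q$, and let $v=\sum_Qv_Q$. For every pair in the group, $(A-A_{l-1})v$ equals $A[Q',Q]v_Q$ on $Q'$. Computing $(A-\widetilde A_{l-1})v$ thus gives all of these block products at once, each with error at most $\epsilon_{l-1}\nor{v}$. By symmetry, the same holds for the transposed blocks.

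We use these products in a randomized SVD \cite{HMT} of each block $B=A[Q',Q]$. Let $r'=\min\{r,|Q|\}$, let $Z_Q$ be a standard Gaussian matrix with $r'$ columns, and let $Z$ be the stack of the matrices $Z_Q$ in the group. We obtain $Y=BZ_Q+E_1$ with $\nor{E_1}\le\epsilon_{l-1}\nor{Z}$. Let $U$ be an orthonormal basis of the range of $Y$. We next obtain $B^TU+E_2$ with $\nor{E_2}\le\epsilon_{l-1}\sqrt N$, and we set $\widetilde B=U(B^TU+E_2)^T$.

Let $V$ hold the leading $r'$ right singular vectors of $B$. Then $B=BVV^T+\Delta$ with $\nor{\Delta}\le\delta$, and
\[
Y(V^TZ_Q)^{-1}V^T=BVV^T+(\Delta Z_Q+E_1)(V^TZ_Q)^{-1}V^T.
\]
The left side is annihilated by $I-UU^T$. Consequently,
\[
\|B-\widetilde B\|\le\delta+(\delta+\epsilon_{l-1})\nor{Z}\nor{(V^TZ_Q)^{-1}}+\epsilon_{l-1}\sqrt N.
\]
We use the following bound from \cite{SST}. If a square matrix $\Xi$ has independent Gaussian entries with unit variance and arbitrary means, then for every fixed vector $f$ and every $x>0$,
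\begin{equation}
\label{eq:smallball}
\mathbb{P}\big(\nor{\Xi^{-1}f}\ge x\big)\le\nor{f}/x.
\end{equation}
Each $V^TZ_Q$ is standard Gaussian, $\mathbb{E}\nor{Z}_F^2\le N^2$, and there are $O(N)$ new pairs over all levels. Apply \eqref{eq:smallball} to each column of each inverse, and Markov's inequality to each $Z$. With probability at least $9/10$, all of the norms $\nor{Z}$ and $\nor{(V^TZ_Q)^{-1}}$ are at most $N^C$. Adding the blocks $\widetilde B$ to $\widetilde A_{l-1}$ then gives $\epsilon_l\le N^C(\epsilon_{l-1}+\delta)$.

At the finest level $l$, only the entries for near pairs of cells remain. We read them by applying $A-\widetilde A_l$ to the indicator vectors of the $8^d$ residue classes of cells, with error at most $\epsilon_l\sqrt N$ in each entry. Finally we symmetrize, which does not increase the error. There are $O(\log N)$ levels, and each uses $O(r)$ products.
\end{proof}

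\begin{thm}
\label{thm:strain}
In the setting of Section \ref{sec:setting}, let the strain be at most $L$, and let $0<\varepsilon\le1/2$. For every P\'eclet number and every set of sensors,
\[
O\big(e^{3dL}\log^{2d+3}(N\mu\kappa/\varepsilon)\big)
\]
products with $A$ suffice to compute a matrix $\widetilde H$ such that, with probability at least $9/10$,
\[
(1-\varepsilon)H\preceq\widetilde H\preceq(1+\varepsilon)H.
\]
On this event, $\widetilde H^{-1}g$ solves \eqref{eq:system} to accuracy $\varepsilon/(1-\varepsilon)$ for every $g$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:peeling} with $\delta=(\varepsilon/\kappa)e^{-C\log^2N}$. By Proposition \ref{prop:rank}, its hypothesis holds with
\[
r=O\big(e^{3dL}(\log^2N+\log(\mu\kappa/\varepsilon))^{d+1}\big).
\]
We obtain $\|A-\widetilde A\|\le\varepsilon/\kappa$. Set $\widetilde H=\widetilde A+R$. The two-sided bound follows from $\kappa^{-1}I\preceq H$. It implies $\|H^{1/2}\widetilde H^{-1}H^{1/2}-I\|\le\varepsilon/(1-\varepsilon)$, which is the last assertion.
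\end{proof}

\section{Worst-case examples}
\label{sec:examples}

We show that flows of logarithmic strain can produce any matrix with positive entries of comparable size (Section \ref{sec:realize}). We then show that random matrices of this kind give hard Hessian systems (Section \ref{sec:lower}).

\subsection{Flows with a prescribed forward map}
\label{sec:realize}

Viewed backward in time, our flows stretch the cloud of particles from each sensor into a filament and deliver prescribed portions of it to the cells. The realization must be exact, since an algorithm in exact arithmetic could extract information from arbitrarily small discrepancies.

\begin{prop}
\label{prop:realize}
For every mesh with $N\ge C$ cells, there are a diffusivity $\nu\ge N^{-C}$ and $N$ sensor positions at time $1$ with the following property. For every $N\times N$ matrix $P^*$ with entries in $[\frac1{16N},\frac3{16N}]$, there is a flow with $\sup_{x,t}\nor{\nabla b}\le C\log N$ such that $\pi_i[j]=P^*[i,j]$ for all $i$ and $j$.
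\end{prop}

\begin{proof}
We use the reversed time $\sigma=1-t$, in which the particle has drift $-b$. In this proof $x^1,\dots,x^d$ are the coordinates of $x$.

\paragraph{Shears have logarithmic strain} A positive diagonal matrix $\mathcal{D}$ with determinant $1$ and entries in $[N^{-C},N^C]$ is the time-one map of the divergence-free field $(\log\mathcal{D})x$, whose gradient is $O(\log N)$. Next consider a shear $T(x)=x+f(x^l)$, where $f$ takes values in $e_l^\perp$. If $\nor{f'}_\infty\le1$, then $T$ is the time-one map of the divergence-free field $f(x^l)$, whose gradient is at most $1$.

Suppose only that $\nor{f'}_\infty\le N^C$. Let $\mathcal{D}$ have the entry $\lambda^{d-1}$ in position $l$ and $\lambda^{-1}$ elsewhere, with $\lambda^d=N^C$. Then
\[
\mathcal{D}T(\mathcal{D}^{-1}x)=x+\lambda^{-1}f(\lambda^{1-d}x^l)
\]
is a shear of slope at most $1$. Thus $T$ is a composition of three maps of the preceding kinds. By concatenating and rescaling time, any bounded number of such shears and diagonal maps can be carried out during $\sigma\in[1/2,1]$ by a flow with gradient $O(\log N)$.

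\paragraph{Routing} Let $h=N^{-1/d}$ be the side of a cell. Let $z_j$ be the center of cell $j$ shifted by $(j/N-1/2)(h/2)e_2$, and let $y_j$ be its second coordinate. Then $z_j$ is at distance at least $h/4$ from the boundary of its cell, and the numbers $y_j$ are at least $h/(2N)$ apart. Hence there is a smooth compactly supported function $\psi:\R\to e_2^\perp$ with $\nor{\psi'}_\infty\le CN^2$ and $y_je_2+\psi(y_j)=z_j$ for all $j$.

Let $\mathcal{P}=[0,\frac1{4N}]^{N\times N}$, and let $\Phi$ be the standard normal distribution function. For $P\in\mathcal{P}$, define the intervals
\[
I_{ij}=iN+\Phi^{-1}\big([c_j,\,c_j+P[i,j]]\big),\qquad c_j=\frac14+\frac{j-1}{2N}.
\]
They are disjoint, and $I_{ij}\subset[iN-1,iN+1]$. Take the function that equals $y_j$ on each $I_{ij}$ and $-1$ elsewhere, and convolve it with a standard mollifier of radius $N^{-3}$. The result $f_P$ satisfies $\nor{f_P'}_\infty\le CN^3$ and depends continuously on $P$ in the uniform norm. Let $T_P$ be the result of applying, in order,
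\[
x\mapsto\diag(N^{-5},N^5,1,\dots,1)\,x,\qquad x\mapsto x+f_P(N^5x^1)e_2,\qquad x\mapsto x+\psi(x^2).
\]
Then
\begin{equation}
\label{eq:route}
T_P(\xi e_1)=N^{-5}\xi e_1+f_P(\xi)e_2+\psi(f_P(\xi)).
\end{equation}
During $\sigma\in[1/2,1]$ we use the drift that carries out $T_P$. Its gradient is at most $C_0\log N$, where $C_0$ depends only on $d$.

\paragraph{Stretching} During $\sigma\in[0,1/2]$ we use the drift $\gamma(x^1,-x^2,0,\dots,0)$, where $\gamma=C_1\log N$. Set $\nu=\gamma/(e^\gamma-1)$, so that $N^{-C_1}\le\nu\le N^{-C_1/2}$. Place sensor $i$ at $e^{-\gamma/2}iNe_1$. At $\sigma=1/2$, the first coordinate $\xi$ of its particle is Gaussian with mean $iN$ and variance $\nu(e^\gamma-1)/\gamma=1$. Therefore $\mathbb{P}(\xi\in I_{ij})=P[i,j]$. The other coordinates are centered Gaussians of variance at most $\nu$.

By parts 1 and 2 of Lemma \ref{lem:particle}, the expected distance between the final position of the particle and $T_P(\xi e_1)$ is at most $CN^{C_0}\sqrt\nu$. Choose $C_1$ so large that this distance exceeds $h/8$ with probability at most $N^{-2}$. The probability that $|\xi-iN|>N/2$ is at most $N^{-2}$. The probability that $\xi$ is within $N^{-3}$ of an endpoint of one of $I_{i1},\dots,I_{iN}$ is at most $2N^{-2}$.

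Suppose that none of these three events occurs. If $\xi\in I_{ij}$, then $f_P(\xi)=y_j$, and by \eqref{eq:route} the particle ends within $2N^{-3}+h/8<h/4$ of $z_j$, hence in cell $j$. If $\xi$ lies in none of the intervals, then $f_P(\xi)=-1$, and the particle ends outside $\Omega$. The matrix $\Pi(P)$ with entries $\pi_i[j]$ therefore satisfies
\begin{equation}
\label{eq:close}
\big|\Pi(P)[i,j]-P[i,j]\big|\le4N^{-2}\le\frac1{16N}.
\end{equation}

\paragraph{Exactness} The drift depends continuously on $P$, uniformly in space and time, and its gradient is bounded independently of $P$. By Gronwall's inequality, the final position is continuous in $P$ for every Brownian path. By part 3 of Lemma \ref{lem:particle}, it lies on a cell boundary with probability zero. So $\Pi$ is continuous, by dominated convergence. By \eqref{eq:close}, the map $P\mapsto P^*+P-\Pi(P)$ sends $\mathcal{P}$ into itself. Brouwer's theorem gives a fixed point, and there $\Pi(P)=P^*$.
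\end{proof}

\subsection{The lower bound}
\label{sec:lower}

The next lemma is a two-sided version of the key step of \cite{BHSW}. It shows that an algorithm with few products cannot rule out a very small singular value.

\begin{lem}
\label{lem:hidden}
Let $Z=\Xi+\lambda\one\one^T$, where $\Xi$ is an $n\times n$ standard Gaussian matrix and $\lambda$ is fixed. Suppose that a deterministic algorithm makes $p\le n-2$ adaptively chosen products with $Z$ and $Z^T$. Then there is a standard Gaussian matrix $\Xi'$ of order $n-p-1$, independent of the results of these products, such that $\sigma_{\min}(Z)\le\sigma_{\min}(\Xi')$ almost surely.
\end{lem}

\begin{proof}
We reveal more than the algorithm asks for. After $l$ products we maintain a representation $Z=K_l+U_l\Xi_lV_l^T$ with the following properties. The matrices $K_l$, $U_l$, $V_l$, and the results of the products, are determined by what has been revealed. The matrix $\Xi_l$ is standard Gaussian of order $n-l-1$ and is independent of what has been revealed. Finally, $\sigma_{\min}(Z)\le\sigma_{\min}(\Xi_l)$.

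Suppose that the next product is $Zv$. After a known rotation of the domain of $\Xi_l$, which preserves its law, $V_l^Tv$ is a multiple of $e_1$. Reveal the first column of $\Xi_l$, which determines $Zv$. Rotate the range so that this column is a multiple of $e_1$. The other columns are still standard Gaussian and independent of what has been revealed. Now reveal the first row. In the rotated bases,
\[
\Xi_l=\begin{pmatrix}\ast&\ast\\0&\Xi_{l+1}\end{pmatrix},
\]
where the starred entries are known and $\Xi_{l+1}$ is standard Gaussian and independent of what has been revealed. Since $\Xi_{l+1}^{-1}$ is a submatrix of $\Xi_l^{-1}$, we have $\sigma_{\min}(\Xi_l)\le\sigma_{\min}(\Xi_{l+1})$. For a product with $Z^T$, apply the same argument to $\Xi_l^T$.

To start the induction, apply this step to $Z$ itself with $v=\one$. In an orthonormal basis of the domain that begins with $\one/\sqrt n$, only the first column of $Z$ has nonzero mean. The resulting matrix $\Xi_0$ is therefore standard Gaussian.
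\end{proof}

We also use Edelman's limit law \cite{Edelman}. For a standard Gaussian matrix $\Xi$ of order $n$ and fixed $x>0$,
\begin{equation}
\label{eq:edelman}
\lim_{n\to\infty}\mathbb{P}\big(\sqrt n\,\sigma_{\min}(\Xi)\le x\big)=1-e^{-x-x^2/2}>0.
\end{equation}

\begin{thm}
\label{thm:lower}
Let $N\ge C$, $\kappa\ge C$, and $R=\kappa^{-1}I$. There are a diffusivity $\nu\ge N^{-C}$ and a set of sensors with $\sum_iw_i^2\le29N$ for which the following holds. Suppose that an algorithm makes at most $p$ solves, and that it solves \eqref{eq:system} to accuracy $1/2$ with probability at least $2/3$ for every $g$ and every flow with $\nor{F}\le1$ and $\sup_{x,t}\nor{\nabla b}\le C\log N$. Then
\[
p\ge c\min\big\{N,\ (\kappa/\log\kappa)^{1/3}\big\}.
\]
\end{thm}

\begin{proof}
Let $n$ be the largest power of two such that $n\le N$ and
\[
\beta\coloneqq\frac{81n^2\log n}{\kappa}\ \le\ \beta_0\coloneqq\frac{10^{-6}}{n}.
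\]
Then $n\ge c\min\{N,(\kappa/\log\kappa)^{1/3}\}$, so it suffices to prove that $p\ge cn$ for large $n$.

\paragraph{The hard instances} Let $Z=\Xi+6\sqrt{\log n}\,\one\one^T$, with $\Xi$ standard Gaussian of order $n$. Divide the cells into $n$ groups of equal size, and let $U\in\R^{N\times n}$ have their normalized indicator vectors as columns. Put
\[
F=\theta ZU^T,\qquad \theta=\frac{1}{9n\sqrt{\log n}}.
\]
The event $\mathcal{E}$ that all entries of $\Xi$ have modulus at most $3\sqrt{\log n}$ has probability $1-o(1)$. On $\mathcal{E}$, the entries of $F$ lie between $\frac13(nN)^{-1/2}$ and $(nN)^{-1/2}$, and so $\nor{F}\le1$.

Take the diffusivity and the first $n$ sensors of Proposition \ref{prop:realize}, with weights $w_i=\frac{16}3\sqrt{N/n}$. Then $\sum_iw_i^2\le29N$, and on $\mathcal{E}$ the numbers $F[i,j]/w_i$ lie in $[\frac1{16N},\frac3{16N}]$. Thus, on $\mathcal{E}$, the matrix $F$ is the forward map of a flow to which the hypothesis applies. Each solve is one product with $Z$ or $Z^T$. Outside $\mathcal{E}$ we still run the algorithm on $F$, stopping it after $p$ products.

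\paragraph{A test for a small singular value} Draw a standard Gaussian vector $f\in\R^n$, run the algorithm with $g=Uf$, and let $m$ be its output. If the run succeeds, then
\[
|g^Tm-g^TH^{-1}g|\le\nor{H^{-1}g}_H\nor{m-H^{-1}g}_H\le\tfrac12\,g^TH^{-1}g.
\]
Since $U^TU=I$ and $\kappa^{-1}=\theta^2\beta$, the number $\Theta=\theta^2g^Tm$ then lies between $1/2$ and $3/2$ times $f^T(Z^TZ+\beta I)^{-1}f$. We say that the trial raises an \emph{alarm} if $\Theta\ge1/(400\beta_0)$. Fix $Z$ in $\mathcal{E}$, and consider two cases.

First suppose that $\sigma_{\min}(Z)^2\le\beta_0$, and let $v$ be a corresponding unit right singular vector. Then $f^T(Z^TZ+\beta I)^{-1}f\ge\langle f,v\rangle^2/(2\beta_0)$. We have $|\langle f,v\rangle|\ge0.1$ with probability at least $0.92$. So an alarm has probability at least $0.92\cdot\frac23>0.6$.

Next suppose that $Z$ is \emph{tame}, by which we mean that $\nor{Z^{-T}f}^2\ge1/(600\beta_0)$ with probability at most $0.05$ over $f$. Since $f^T(Z^TZ+\beta I)^{-1}f\le\nor{Z^{-T}f}^2$, an alarm has probability at most $0.05+\frac13<0.4$.

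By \eqref{eq:smallball}, the probability over both $Z$ and $f$ that $\nor{Z^{-T}f}^2\ge1/(600\beta_0)$ is at most $\sqrt{600\beta_0n}<0.025$. By Markov's inequality, $Z$ is tame with probability at least $1/2$.

\paragraph{The test needs many products} Perform $K$ independent trials on the same matrix $Z$, and let $\mathcal{Q}$ be the event that fewer than half of them raise an alarm. Hoeffding's inequality gives
\begin{equation}
\label{eq:test}
\begin{gathered}
\mathbb{P}(\mathcal{Q})\ge\tfrac12-e^{-K/50}-o(1),\\
\mathbb{P}\big(\mathcal{Q}\text{ and }\sigma_{\min}(Z)^2\le\beta_0\big)\le e^{-K/50}+o(1).
\end{gathered}
\end{equation}
Suppose that $Kp\le n/2-1$. Add dummy products so that exactly $n/2-1$ are made. Condition on the vectors $f$ and on the random choices of the algorithm, and apply Lemma \ref{lem:hidden}. It gives a standard Gaussian matrix $\Xi'$ of order $n/2$, independent of $\mathcal{Q}$, with $\sigma_{\min}(Z)\le\sigma_{\min}(\Xi')$. By \eqref{eq:edelman}, there is an absolute constant $c_0>0$ such that $\mathbb{P}(\sigma_{\min}(\Xi')^2\le\beta_0)\ge c_0$ for large $n$. Hence
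\[
\mathbb{P}\big(\mathcal{Q}\text{ and }\sigma_{\min}(Z)^2\le\beta_0\big)\ge c_0\,\mathbb{P}(\mathcal{Q}).
\]
If $K$ is a sufficiently large absolute constant, this contradicts \eqref{eq:test} for large $n$. Therefore $Kp\ge n/2$.
\end{proof}

\begin{cor}
\label{cor:main}
Let $S(L,\kappa)$ be the least number of solves that suffices to reach accuracy $1/2$, with probability at least $2/3$, on all problems of Section \ref{sec:setting} with strain at most $L$, $N\le\kappa$, and $\mu\le29N$. For $L,\kappa\ge C$,
\[
c\min\big\{e^{cL},\,(\kappa/\log\kappa)^{1/3}\big\}\ \le\ S(L,\kappa)\ \le\ C\min\big\{e^{3dL},\,\kappa^{1/3}\big\}\log^C\kappa.
\]
\end{cor}

\begin{proof}
The upper bound follows from Theorem \ref{thm:cuberoot} and from Theorem \ref{thm:strain} with $\varepsilon=1/3$. For the lower bound, apply Theorem \ref{thm:lower} on the finest mesh with $N\le\kappa$ and $C\log N\le L$. This mesh has $N\ge2^{-d}\min\{\kappa,e^{L/C}\}$ cells.
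\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have bounded the matrix-free cost of initial condition inversion for advection-diffusion, with point sensors and exact solves. For incompressible flows of bounded strain, the Hessian can be approximated with polylogarithmically many solves at every P\'eclet number, on a grid that ignores the streamlines. Up to logarithms, this is the data scalability sought in \cite{Source}. For general flows no matrix-free method achieves it: in the regime of Corollary \ref{cor:main}, a number of solves polylogarithmic in $\kappa$ is possible exactly when $L=O(\log\log\kappa)$. Even so, the maximum principle lowers the exponent of $\kappa$ from $1/2$ to $1/3$ for every flow, and this exponent is optimal.

Several questions remain open. We have not determined the best constant in the exponent $\Theta(L)$, or whether steady flows can be equally hard. When only Hessian products are available, the optimal exponent of $\kappa$ lies between $1/3$ and $2/5$. Practical use of Algorithm \ref{alg:main} would also require smaller logarithmic factors and a fast way to apply its preconditioner.

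\end{document}
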